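# Minimax Optimal Adversarial Training with Soft-Constraint Costs and OT-Regularized Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-constraint optimal transport (OT) costs and $f$-divergence reweighting are reported to improve adversarial training. Existing guarantees for these methods compare each training objective with its own population version. We study the quantity on which the methods are evaluated, the classification error under a hard norm-ball attack, and prove that the two mechanisms can improve its convergence rate by a power of the sample size. A margin condition is required of only one comparison classifier.

For high-dimensional affine classifiers under $\ell_\infty$ attacks, with margin exponent one, a hinge cost combined with Hellinger reweighting has excess robust error $n^{-1/3}$, up to logarithms. This is minimax optimal. If either mechanism is removed, the worst-case rate is at best $n^{-1/4}$, however the hyperparameters are tuned. The same barrier holds for every convex cost combined with KL or $\alpha$-divergence reweighting, $\alpha>1$. Suitable nonconvex costs attain the optimal rate with KL reweighting or with none. We prove corresponding results for the class of all classifiers on $\mathbb R^d$ under every $\ell_p$ attack.

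## 1 Introduction

Many adversarial training methods solve a distributionally robust optimization (DRO) problem

$$\inf_{h\in\mathcal H}\ \sup_{Q\in\mathcal U(P_n)}E_Q[\mathcal L_h],$$

where $\mathcal U(P_n)$ is a neighborhood of the empirical distribution. The objective of PGD training [13] corresponds to an OT cost that permits every perturbation in a norm ball and forbids all others. Two modifications have been found to increase robust test accuracy. Soft-constraint costs [5] let the adversary leave the ball at a price. OT-regularized $f$-divergences [2] also let it reweight the samples.

Birrell and Shen [3] proved that the modified empirical problems converge to their population versions. This leaves open the question behind the modifications: can they provably outperform PGD training on the robust error that PGD training itself targets? We answer this question in the minimax sense for the 0–1 loss. Our contributions are as follows.

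1. We prove a concentration inequality that bounds the population robust error by an empirical margin loss with a polynomial tail. The leading constant is one, and the complexity enters without a square root (Theorem 3.2).
2. We give three DRO methods that attain the minimax rate for the robust error, up to logarithms (Theorems 3.4 and 4.1).
3. We prove that PGD training at any radius, with any reweighting, misses this rate by a power of $n$. So does every combination of the example costs and divergences in [3] (Theorem 4.2). To reach excess error $\epsilon$, these methods need about $1/\epsilon$ times as many samples.

### 1.1 Comparison with Related Works

The closest work is [3], whose DRO framework we use. Its results concern Lipschitz losses with finite uniform covering numbers, and they do not compare different neighborhoods on a common target. For the 0–1 loss, Hu et al. [8] observed that $f$-divergence reweighting merely applies a monotone transformation to the risk. Ho-Nguyen and Wright [7] related Wasserstein DRO to the ramp loss. Our reduction of DRO objectives to functions of the margin builds on both observations.

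Robust empirical risk minimization (ERM) can fail even for VC classes [15]. Bagging gives sample complexity linear in the VC dimension [6, 14], but in our examples that dimension is infinite or larger than $n$. Comparing robust errors at two nearby radii is the idea of tolerant robust learning [1]. Combined with a margin argument at a single scale, as in [17], it gives the slower of our two rates (Remark 3.5).

Several of our tools adapt known ideas. Koltchinskii and Panchenko [10] improved margin bounds by using many margin scales. Absorbing fluctuations into a negative empirical term is the offset method; see [11]. Our geometric estimate uses the non-crossing argument for transport rays, and is related to the bounds on parallel sets that Jog [9] applied to robust risk estimation.

## 2 Background and Main Results

### 2.1 Background

Let $\mathcal Z=\mathbb R^d\times\mathcal Y$, where $2\le|\mathcal Y|<\infty$. Fix a norm $\|\cdot\|$ and an attack radius $\delta\in(0,1/15]$. The data distribution $P$ is concentrated on $\mathcal Z_0=\{\|x\|\le1\}\times\mathcal Y$, and $P_n$ is the empirical measure of $n$ i.i.d. samples.

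A classifier $h$ is a family of disjoint open sets $O_y\subset\mathbb R^d$, $y\in\mathcal Y$, with loss $\mathcal L_h(x,y)=1_{x\notin O_y}$. This covers the argmax of any continuous scores, with ties counted as errors. Its robust radius, margin and robust error are

$$R_h(x,y)=\operatorname{dist}(x,\mathbb R^d\setminus O_y)\in[0,\infty],\qquad m_h=(R_h-\delta)_+,\qquad \operatorname{err}(h)=P(R_h\le\delta).$$

Thus $\operatorname{err}(h)$ is the probability that some perturbation of norm at most $\delta$ causes an error.

Let $\delta'\ge0$ be a training radius, and let $\psi:[0,\infty)\to[0,\infty]$ be nondecreasing and lower semicontinuous, with $\psi(0)=0$. The soft-constraint cost is

$$c_{\psi,\delta'}((x,y),(\tilde x,\tilde y))=\psi\big((\|\tilde x-x\|-\delta')_+\big)+\infty1_{y\ne\tilde y}.$$

The hard, or PGD, cost has $\psi(t)=\infty1_{t>0}$. Let $C_c$ be the OT cost associated with a cost function $c$, and let $f:(0,\infty)\to\mathbb R$ be convex with $f(1)=0$. The OT-regularized divergence and the training objective are

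$$D_f^c(Q\|P)=\inf_\eta\{D_f(\eta\|P)+C_c(\eta,Q)\},\qquad V_n(h)=\sup_{Q:\,D_f^c(Q\|P_n)\le r}E_Q[\mathcal L_h].$$

We use the following duality from [2, 4]; see [3, Propositions 2.1 and 2.3].

**Proposition 2.1.** *Let $c\ge0$ be lower semicontinuous and zero on the diagonal, and let $r>0$. Put $\mathcal L^c_{h,\lambda}(z)=\sup_{\tilde z}\{\mathcal L_h(\tilde z)-\lambda c(z,\tilde z)\}$. Then*

$$V_n(h)=\inf_{\lambda>0,\ \nu\in\mathbb R}\lambda\Big\{r+\nu+E_{P_n}\big[f^*(\mathcal L^c_{h,\lambda}/\lambda-\nu)\big]\Big\}.\tag{1}$$

*For OT-DRO without reweighting, over $\{Q:C_c(P_n,Q)\le r\}$, the same formula holds with $f^*(s)=s$.*

Error sets are closed, so for $c=c_{\psi,\delta'}$ we have

$$\mathcal L^c_{h,\lambda}=\big(1-\lambda\psi((R_h-\delta')_+)\big)_+,\qquad\text{with }\psi(\infty):=\infty.\tag{2}$$

### 2.2 Summary of the Main Results

We compete with any classifier $h_*\in\mathcal H$ that satisfies, for some $\tau>0$ and $B\geq 1$,

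$$P(0<m_{h_*}\le t)\le B(t/\delta)^\tau\qquad\text{for all }t>0.\tag{3}$$

This is the robust analogue of a geometric margin exponent [18]. For $\tau=1$, it says that the robust error of $h_*$ grows at most linearly as the attack radius increases beyond $\delta$. No such condition is imposed on the other classifiers, and $P$ need not have a density.

The upper bounds hold for every class with a complexity exponent $\kappa\ge\tau$ (Assumption 3.1). We match them in two settings.

* **(I) All classifiers.** Here $d\ge2$ is fixed and $\|\cdot\|=\|\cdot\|_p$. The exponent is $\kappa=(d-1)/\bar p$, where $\bar p=\min\{p,2\}$ for $1\le p<\infty$ and $\bar p=1$ for $p=\infty$.
* **(II) Affine classifiers.** Here $\mathcal Y=\{+,-\}$, $\|\cdot\|=\|\cdot\|_\infty$, and $O_\pm=\{x:\pm(w\cdot x+b)>0\}$ with $(w,b)\ne0$. The exponent is $\kappa=2$. The bounds match when $n\le d\le n^{O(1)}$.

For $\gamma,\omega\in(0,1]$, define the profile

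$$k_\omega(t)=1_{t\le\gamma}+\omega(\gamma/t)^\tau1_{t>\gamma},\qquad k_\omega(\infty)=0.$$

We consider three methods, all with $\delta'=\delta$.

* **(a) Saturating cost without reweighting.** Take $\psi=1-k_1$ and $r=1/4$. We also allow label-changing moves at total cost $1$. This affects only constant classifiers, and it makes (2) hold with $\psi(\infty)=1$. A *solution* is any minimizer of $V_n$ up to error $1/n$.
* **(b) Logarithmic cost with KL reweighting.** Take $\psi=-\log k_1$ and $f(w)=w\log w$.
* **(c) Hinge cost with $\alpha$-divergence reweighting, $\alpha<1$.** Take $\psi(t)=(t/\gamma-1)_+$ and $f(w)=w-1-(w^\alpha-1)/\alpha$, where $\alpha=\tau/(1+\tau)$. For $\tau=1$ this is the Hellinger generator $(\sqrt w-1)^2$.

In (b) and (c) we use nearly the largest radius at which the problem is not vacuous. Let $r_*=\sup\{r:\inf_hV_n(h)<1\}$ and take a positive $r\in[r_*-1/n,r_*)$. A *solution* is any $h\in\mathcal H$ with $V_n(h)<1$. In particular, every sufficiently accurate minimizer is a solution.

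Up to logarithms, our theorems show the following in both settings. Methods (a)–(c) have excess robust error $n^{-\tau/(\kappa+\tau)}$, and no learner does better. The best possible rate is $n^{-\tau/(\kappa+2\tau)}$ for hard costs with any reweighting, and for convex costs with no reweighting, KL reweighting or $\alpha$-divergence reweighting with $\alpha>1$. For $\tau=1$ this gives:

| Method | Affine, $\ell_\infty$ | All classifiers, $\ell_2$, $d\ge3$ | All classifiers, $\ell_\infty$ |
|---|---|---|---|
| Best hard cost, any $f$ | $n^{-1/4}$ | $n^{-2/(d+3)}$ | $n^{-1/(d+1)}$ |
| Best convex cost, alone or with KL or $\alpha>1$ | $n^{-1/4}$ | $n^{-2/(d+3)}$ | $n^{-1/(d+1)}$ |
| Methods (a)–(c), and the minimax rate | $n^{-1/3}$ | $n^{-2/(d+1)}$ | $n^{-1/d}$ |

Method (c) needs both mechanisms. Making its cost hard puts it in the first row, and removing its reweighting puts it in the second.

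## 3 Concentration Inequalities for the Robust Error

We measure complexity by the number of sets needed to approximate the attackable points to within a margin $t$.

**Assumption 3.1.** There are $\kappa\ge\tau$ and $A\ge1$, where $A$ may depend on $n$, with the following property. For every $t\in[n^{-1/\kappa},1]$ and every $S\subset\mathcal Z_0$ with $|S|\le2n$, there is a family $\mathcal G_t$ of subsets of $S$ such that:

1. $\log|\mathcal G_t|\le At^{-\kappa}$.
2. For every $h\in\mathcal H$, some $G\in\mathcal G_t$ satisfies $S\cap\{m_h\le t/2\}\subset G\subset\{m_h\le t\}$.

**Theorem 3.2.** *Under Assumption 3.1, let $\gamma\in[n^{-1/\kappa},1]$ and $\omega\in(0,1]$. For every $P$ and every $\epsilon>0$,*

$$P^n\Big(\sup_{h\in\mathcal H}\big\{\operatorname{err}(h)-E_{P_n}[k_\omega(m_h)]\big\}\ge D_n+\epsilon\Big)\le e^{-2n\epsilon^2},$$

*where*

$$D_n=\gamma^\tau+\frac{2^{1+\tau}A\log_2(2/\gamma)}{\omega n\gamma^\kappa}.$$

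*Proof.* Let

$$\phi=\sup_h\big\{P(m_h<\gamma/2)-E_{P_n}[k_\omega(m_h)]\big\}.$$

This dominates the supremum in the theorem, and replacing one sample changes it by at most $1/n$. By McDiarmid's inequality, it suffices to show that $E[\phi]\le D_n$. If $P_n'$ is the empirical measure of an independent sample, then

$$E[\phi]\le E\Big[\sup_h\big\{P_n'(m_h<\gamma/2)-E_{P_n}[k_\omega(m_h)]\big\}\Big].$$

Both suprema are lower semicontinuous in the samples, hence measurable. Condition on the unordered pairs $\{z_i,z_i'\}$ and let $S$ be their union. The remaining randomness is an independent fair swap within each pair.

Put $J=\lfloor\log_2(1/\gamma)\rfloor$, $t_j=2^j\gamma$ and $\eta_j=\omega2^{-j\tau}$. Given $h$, choose $G_j\in\mathcal G_{t_j}$ as in Assumption 3.1 for $0\le j\le J$, and set $G_{J+1}=S$. These sets are nested because $t_{j-1}=t_j/2$.

Let $S_j=G_j\setminus G_{j-1}$. We have $k_\omega(m_h)=1$ on $G_0$, and $k_\omega(m_h)\ge\eta_j$ on $S_j$ for $1\le j\le J$. Also $\eta_{J+1}\le\gamma^\tau$. Since $P_n(S)=P_n'(S)=1$, it follows that

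$$\begin{aligned}P_n'(m_h<\gamma/2)-E_{P_n}[k_\omega(m_h)]&\le P_n'(G_0)-P_n(G_0)-\sum_{j=1}^{J+1}\eta_jP_n(S_j)+\gamma^\tau\\&=\gamma^\tau+\sum_{j=1}^{J+1}\big\{(1-\eta_j)P_n(S_j)-P_n'(S_j)\big\}.\end{aligned}\tag{4}$$

Fix $T\subset S$ and $\eta\in(0,1]$, and let $X_i=(1-\eta)1_T(z_i)-1_T(z_i')$. If exactly one point of the pair lies in $T$, then

$$E[e^{\eta X_i}]=e^{-\eta^2/2}\cosh\big(\eta(1-\eta/2)\big)\le1.$$

Otherwise $X_i\le0$. By independence and Jensen's inequality, every finite family $\mathcal T$ therefore satisfies

$$E\Big[\max_{T\in\mathcal T}\{(1-\eta)P_n(T)-P_n'(T)\}\Big]\le\frac{\log|\mathcal T|}{n\eta}.$$

The set $S_j$ ranges over a family of log-cardinality at most $2At_{j-1}^{-\kappa}$. Applying the last bound to each term of (4) gives

$$E[\phi]\le\gamma^\tau+\frac{2^{1+\tau}A}{\omega n\gamma^\kappa}\sum_{j=0}^J2^{-j(\kappa-\tau)}\le D_n.\qquad\square$$

**Remark 3.3.** A classifier can overfit substantially at scale $t_j$ only if many training points have margins of that order. The polynomial tail charges those points enough to cancel the fluctuation, at every scale at once. A hard constraint charges nothing beyond its training radius.

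### 3.1 ERM Bound

**Theorem 3.4.** *Under Assumption 3.1, suppose $A\le n$ and set $\gamma=(A/n)^{1/(\kappa+\tau)}$. Let $h_*\in\mathcal H$ satisfy (3) and $\operatorname{err}(h_*)\le1/2$. For methods (b) and (c), assume also that $\inf_{\mathcal H}\operatorname{err}\ge e_0>0$.*

*Then for each method and each $\epsilon>0$, with probability at least $1-2e^{-2n\epsilon^2}$, every solution $\hat h$ satisfies*

$$\operatorname{err}(\hat h)\le\operatorname{err}(h_*)+C\Big((A/n)^{\tau/(\kappa+\tau)}\log(2/\gamma)+\epsilon\Big).$$

*The constant $C$ depends only on $\tau$, $B$, $\delta$ and, for (b) and (c), on $e_0$.*

*Proof.* Write $\Delta=\gamma^\tau\log(2/\gamma)+\epsilon$. We may assume that $\Delta$ is below a small constant, since the bound is otherwise trivial. Take $\omega=1/4$ in (a), and $\omega=e_0/4$ in (b) and (c). By (3),

$$E_P[k_1(m_{h_*})]-\operatorname{err}(h_*)=\int_0^1P(0<m_{h_*}<\gamma u^{-1/\tau})\,du\le\int_0^1\min\Big\{1,\frac{B\gamma^\tau}{\delta^\tau u}\Big\}du\le C\Delta.$$

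Theorem 3.2 and Hoeffding's inequality now show that, with the stated probability,

$$\operatorname{err}(h)\le E_{P_n}[k_\omega(m_h)]+C\Delta\ \text{ for all }h,\qquad E_{P_n}[k_1(m_{h_*})]\le\operatorname{err}(h_*)+C\Delta.\tag{5}$$

Since $1/n\le\gamma^\tau$, it remains to prove that, on this event,

$$E_{P_n}[k_\omega(m_{\hat h})]\le E_{P_n}[k_1(m_{h_*})]+C/n.\tag{6}$$

*Method (a).* By (1) and (2),

$$V_n(h)=\inf_{\lambda>0}E_{P_n}\big[\lambda r+(1-\lambda+\lambda k_1(m_h))_+\big].$$

For $\lambda\le1$, the expectation interpolates linearly between $1$ and $r+E_{P_n}[k_1(m_h)]$. For $\lambda=1+u\ge1$, the integrand is $r+ur+(k_1-u(1-k_1))_+$. This is at least $r+1$ where $k_1=1$. Everywhere, it is at least $r+ur+r(k_1-u)_+\ge r+rk_1$. As $r=\omega$, we obtain

$$\min\{1,\ r+E_{P_n}[k_\omega(m_h)]\}\le V_n(h)\le r+E_{P_n}[k_1(m_h)].$$

By (5), $V_n(\hat h)\le V_n(h_*)+1/n\le3/4+C\Delta<1$. The two bounds therefore give (6).

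*Methods (b) and (c).* We have $k_\omega(t)\le1_{t\le\gamma}+e_0/4$, so (5) implies

$$P_n(m_h\le\gamma)\ge e_0/2\qquad\text{for all }h.\tag{7}$$

Substituting (2) into (1) and shifting $\nu$ by $1/\lambda$ gives

$$V_n(h)=1+\inf_{\lambda,\nu}\lambda\Big\{r+\nu+E_{P_n}\big[f^*(-\min\{\psi(m_h),1/\lambda\}-\nu)\big]\Big\}.$$

The expression in braces is nonincreasing as $\lambda\downarrow0$. With $f^*(-\infty)=\inf f^*$, it follows that $V_n(h)<1$ if and only if

$$r<r_n(h):=-\inf_\nu\big\{\nu+E_{P_n}[f^*(-\psi(m_h)-\nu)]\big\}.$$

Consequently, every solution satisfies $r_n(\hat h)\ge r_n(h_*)-1/n$.

In (b), $r_n(h)=-\log E_{P_n}[k_1(m_h)]$, and (6) follows.

In (c), $f^*(s)=((1-s)^{-\tau}-1)/\tau$ for $s<1$, and $f^*(s)=\infty$ otherwise. By (7), some sample has $\psi(m_h)=0$. Setting $b=1+\nu$, we thus have $r_n(h)=1+1/\tau-I(h)$, where

$$I(h)=\min_{b>0}\Big\{b+\frac{b^{-\tau}}{\tau}E_{P_n}\big[(1+\psi(m_h)/b)^{-\tau}\big]\Big\}.$$

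The minimizer satisfies $E_{P_n}[(b+\psi(m_h))^{-\tau-1}]=1$. Hence $b\le1$ and, by (7), $b^\tau\ge b^{\tau+1}\ge e_0/2\geq\omega$. For every $b\in(0,1]$,

$$k_{b^\tau}\le(1+\psi/b)^{-\tau}\le k_1.$$

For $q\in(0,1]$, the minimum of $b+qb^{-\tau}/\tau$ is $(1+1/\tau)q^{1/(1+\tau)}$, and it is attained at some $b\le1$. Therefore

$$\big(E_{P_n}[k_\omega(m_h)]\big)^{1/(1+\tau)}\le\frac{I(h)}{1+1/\tau}\le\big(E_{P_n}[k_1(m_h)]\big)^{1/(1+\tau)}.$$

Together with $I(\hat h)\le I(h_*)+1/n$, this proves (6). These formulas, (5) and (7) also show that $0<r_*<\infty$ in both methods, so solutions exist on the event considered. $\square$

**Remark 3.5.** Take instead $\gamma=(A/n)^{1/(\kappa+2\tau)}$ and $\omega=\gamma^\tau$ in Theorem 3.2, and use $k_\omega(t)\le1_{t\le\gamma}+\omega$. With (3) and Hoeffding's inequality, this shows that PGD training at radius $\delta+\gamma$ has excess error at most $C((A/n)^{\tau/(\kappa+2\tau)}\log(2/\gamma)+\epsilon)$, with the same probability. Thus the exponent in Theorem 4.2 below is sharp.

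### 3.2 Examples

The following bounds are proved in Appendix A. The first places no restriction on model size.

**Proposition 3.6.** *For $n\geq 2$, Assumption 3.1 holds in setting (I) with $A=C_{d,p,\delta}|\mathcal Y|\log n$, and in setting (II) with $A=C\log(2d)\log n$.*

## 4 Lower Bounds

Throughout this section we work in setting (I) or (II), with $\mathcal Y=\{+,-\}$, and with $d\ge n$ in (II). Let $\mathcal P_\tau$ be the set of distributions for which some minimizer $h_*$ of the robust error over $\mathcal H$ satisfies (3) with $B=1$ and has $\operatorname{err}(h_*)\in[1/4,1/2]$. Theorem 3.4 applies uniformly over $\mathcal P_\tau$. Write $\operatorname{exc}(h)=\operatorname{err}(h)-\operatorname{err}(h_*)$. Constants may depend on $\tau$ and $\delta$, and in (I) on $d$ and $p$.

**Theorem 4.1.** *There is $c>0$ such that, for all large $n$ and every learner $\hat h$, possibly randomized and with values outside $\mathcal H$, some $P\in\mathcal P_\tau$ satisfies*

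$$\Pr\big(\operatorname{exc}(\hat h)\ge cn^{-\tau/(\kappa+\tau)}\big)\ge1/8.$$

**Theorem 4.2.** *There is $c>0$ such that, for all large $n$, there are $P\in\mathcal P_\tau$ and an event of probability $1-o(1)$ on which*

$$\inf\Big\{V_n(h):h\in\mathcal H,\ \operatorname{exc}(h)\ge\frac{c\,n^{-\tau/(\kappa+2\tau)}}{(\log n)^\tau}\Big\}=\inf_{h\in\mathcal H}V_n(h).\tag{8}$$

*This holds simultaneously for all $\delta'\ge0$, all $r>0$, and all pairs $(\psi,f)$ of either of the following kinds:*

1. *$\psi$ is convex, and $f^*$ is finite and has a log-concave derivative.*
2. *$\psi$ is the hard constraint, and $f$ is arbitrary.*

**Remark 4.3.** The first case includes no reweighting, KL reweighting and $\alpha$-divergence reweighting with $\alpha>1$. For these, $(f^*)'$ is proportional to $1$, $e^s$ and $s_+^{1/(\alpha-1)}$ respectively. Because (8) is simultaneous, the hyperparameters may depend on the sample and even on $P$. For PGD training with $\delta'\ge\delta$, the proof shows that every minimizer has the stated excess error, so tie-breaking cannot help.

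Both proofs use the following configuration, constructed in Appendix A.

**Lemma 4.4.** *There is $c_0>0$ with the following property. Let $0\le s\le g\le\delta$ with $g>0$. Let $N\le c_0g^{-\kappa}$ be a power of two, with $4N\le d$ in (II). Put $\delta_0=\delta+s$ and $\delta_i=\delta$ for $1\le i\le N$. There are distinct points $x_i^\pm$, $0\le i\le N$, in the unit ball such that:*

1. *$\|x_i^+-x_i^-\|=2\delta_i$.*
2. *Suppose $|u_0|\le4\delta$, and $(u_1,\dots,u_N)$ either lies in $[-g,g]^N$ or is constant with value in $[0,\delta]$. Then some $h_u\in\mathcal H$ has $R_{h_u}(x_i^\pm,\pm)\ge(\delta_i\pm u_i)_+$ for all $i$.*

For a classifier $h$, write $R_i^\pm=R_h(x_i^\pm,\pm)$. Since its decision regions are disjoint,

$$R_i^++R_i^-\le2\delta_i\quad\text{or}\quad\min\{R_i^+,R_i^-\}=0.\tag{9}$$

Call a labeled point *protected* if its robust radius exceeds $\delta$. By (9), at most one point of each pair $i\ge1$ is protected.

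### 4.1 Proof of Theorem 4.1

Take $s=0$, $g=(c_0/(4n))^{1/(\kappa+\tau)}$ and $\mu=g^\tau$. Let $N$ be the largest power of two not exceeding $c_0g^{-\kappa}$. Then $2n\mu\le N=o(n)$, so Lemma 4.4 applies for large $n$.

For $\sigma\in\{+,-\}^N$, let $P_\sigma$ put mass $\mu/N$ on each $(x_i^{\sigma_i},\sigma_i)$. Put the remaining mass on $(x_0^+,+)$ and $(x_0^+,-)$ in the ratio $2:1$. No classifier protects both of these last two points.

The classifier $h_u$ with $u=(\delta,g\sigma_1,\dots,g\sigma_N)$ has error $(1-\mu)/3$, and so is optimal. Its positive margins are at least $g$ on a set of mass $\mu$ and at least $\delta$ elsewhere. Hence $P_\sigma\in\mathcal P_\tau$.

Let $T\in[0,\mu]$ be the mass of the points $(x_i^{\sigma_i},\sigma_i)$ that $\hat h$ leaves unprotected. Then $\operatorname{exc}(\hat h)\ge T$. Draw $\sigma$ uniformly. Pair $i$ is absent from the sample with probability at least $1-n\mu/N\ge1/2$. Conditionally on this, $\sigma_i$ is uniform and independent of $\hat h$. Thus $E[T]\ge\mu/4$, which implies $\Pr(T\ge\mu/8)\ge1/8$. The same bound holds for some fixed $\sigma$. $\square$

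### 4.2 Proof of Theorem 4.2

#### 4.2.1 The Distribution

The pairs $i\ge1$ will cause overfitting when the training loss decays quickly with the margin. Pair $0$ will cause bias when it decays slowly. Set

$$g=n^{-1/(\kappa+2\tau)},\qquad s=\frac{g}{20\log n},\qquad\zeta=s^\tau.$$

Let $N$ be the largest power of two not exceeding $10^{-8}n\zeta^2$, and put $\eta=\frac14\sqrt{N/n}$. We have $N\to\infty$, $N=o(g^{-\kappa})$, $N=o(n)$ and $\eta\asymp\zeta$. Take the points of Lemma 4.4 and define $P$ by

$$P(x_0^+,+)=0.999\zeta,\qquad P(x_0^-,-)=0.001\zeta,\qquad P(x_i^\pm,\pm)=\frac{(1-\zeta)(1\pm\eta)}{2N}\quad(i\ge1).$$

The classifier $h_u$ with $u=(0,\delta,\dots,\delta)$ protects both points of pair $0$ and the heavier point of every other pair. It is therefore optimal, with error $(1-\zeta)(1-\eta)/2$. Its positive margins are at least $s$ on a set of mass $\zeta$ and at least $\delta$ elsewhere. Hence $P\in\mathcal P_\tau$.

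Write $w_i^\pm=P_n(x_i^\pm,\pm)$. Let $E_n$ be the event that at least $N/4$ of the indices $i\ge1$ have $w_i^->w_i^+$, and that

$$w_0^+\ge0.9\zeta,\qquad w_0^-\le\frac\zeta{500},\qquad\sum_{i=1}^N|w_i^+-w_i^-|\le\frac\zeta{100}.\tag{10}$$

We claim that $P^n(E_n)\to1$. The first two inequalities hold with probability tending to one because $n\zeta\to\infty$. The sum has expectation at most $\eta+\sqrt{N/n}\le2\cdot10^{-4}\zeta$. McDiarmid's inequality and $n\zeta^2\to\infty$ then give the third.

For the count, note that $n/N\to\infty$. By the Lindeberg central limit theorem, any two of the exchangeable variables $\sqrt{nN}(w_i^+-w_i^-)$, $i\geq 1$, converge jointly to independent normals with mean $1/4$ and variance one. Such a normal is negative with probability greater than $0.4$. Chebyshev's inequality proves the claim.

Call $h$ *good* if $\operatorname{exc}(h)<\eta/8$, and *bad* otherwise. Both points of pair $0$ have mass greater than $\eta/8$. Each unprotected $(x_i^+,+)$, $i\geq 1$, adds at least $(1-\zeta)\eta/N$ to the excess error, so a good classifier leaves fewer than $N/4$ of them unprotected. On $E_n$, every good classifier therefore satisfies

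$$R_0^+,R_0^->\delta,\qquad\text{and for some }j\ge1,\quad R_j^+>\delta\ \text{ and }\ w_j^--w_j^+\ge1/n.\tag{11}$$

#### 4.2.2 Log-Concave Profiles

**Lemma 4.5.** *Let $n$ be large and suppose $E_n$ occurs. Let $k:[0,\infty]\to[0,\infty)$ be any nonincreasing function that is log-concave on $[0,\infty)$ and has $k(\infty)=0$. Then $K(h)=E_{P_n}[k(R_h)]$ has the same infimum over the bad members of $\mathcal H$ as over $\mathcal H$.*

*Proof.* Suppose first that $k(\delta)=0$. The classifier $h_u$ with $u=0$ has $K=0$. By (9), it has $R_i^\pm=\delta$ for all $i\ge1$, so it is bad.

Otherwise, normalize so that $k(\delta)=1$. Log-concavity shows that if $k(\delta+x)\ge q>0$ for some $x>0$, then

$$k(\delta+y)\ge q^{y/x}\quad(0\le y\le x),\qquad k(\delta-y)\le q^{-y/x}\quad(0\le y\le\delta).\tag{12}$$

We show that $K(h)-\inf_{\mathcal H}K$ is bounded below by a positive number, uniformly over good $h$. This implies the lemma.

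*Case 1: $k(\delta+g)\le n^{-5}$.* For $|u|\le g$, let

$$F_i(u)=w_i^+k(\delta_i+u)+w_i^-k(\delta_i-u).$$

By Lemma 4.4, $\inf_{\mathcal H}K\le\sum_{i=0}^N\inf F_i$.

Given a good $h$, set $u_i=\pm\min\{R_i^\pm-\delta_i,g\}$ if $R_i^\pm>\delta_i$, and $u_i=0$ if neither radius exceeds $\delta_i$. By (9) and the case assumption,

$$K(h)\ge\sum_{i=0}^NF_i(u_i)-n^{-5}.$$

The index $j$ in (11) has $u_j>0$. It suffices to prove that $F_j(u_j)-\inf F_j\ge n^{-4}$. We have

$$F_j(u_j)-F_j(-u_j)=(w_j^--w_j^+)\big(k(\delta-u_j)-k(\delta+u_j)\big),$$

so we are done if the last factor is at least $n^{-3}$.

If it is smaller, then $k(\delta+u_j)>1-n^{-3}$ and $F_j(u_j)\ge w_j^++w_j^--n^{-3}$. Put $\beta=1/(4n)$ and

$$x_*=\sup\{x:k(\delta+x)>1-\beta\}\in[u_j,g].$$

There are $x\in[x_*,g]$ arbitrarily close to $x_*$ with $k(\delta+x)\le1-\beta$. Applying (12) at points increasing to $x_*$ gives $k(\delta-x)\le(1-\beta)^{-x/x_*}$. This is at most $1+\beta+2\beta^2$ when $x$ is close enough to $x_*$. Then

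$$F_j(-x)\le w_j^++w_j^--\beta(w_j^--w_j^+)+2\beta^2\le w_j^++w_j^--\frac1{8n^2}.$$

Hence $F_j(u_j)-\inf F_j\ge1/(8n^2)-n^{-3}\ge n^{-4}$.

*Case 2: $k(\delta+g)>n^{-5}$.* By (12), $k(\delta+2s)\ge e^{-1/2}>1/2$. Let

$$M=\inf_{u\in[0,\infty]}\big\{k(\delta+u)+k((\delta-u)_+)\big\}\le\min\{2,k(0)\}.$$

By (9), every classifier has $k(R_i^+)+k(R_i^-)\ge M$ for $i\ge1$. By (9) and (11), a good classifier also has $R_0^+<\delta+2s$. Thus, for good $h$,

$$K(h)\ge M\sum_{i=1}^N\min\{w_i^+,w_i^-\}+\frac{w_0^+}2.\tag{13}$$

We claim that some $h'\in\mathcal H$ satisfies

$$K(h')\le M\sum_{i=1}^N\max\{w_i^+,w_i^-\}+\frac\zeta{100}+\frac{w_0^+}4+16w_0^-.\tag{14}$$

If $M=k(0)$, the constant positive classifier does so, because $k(0)\le2$.

Suppose instead that $M<k(0)$. Choose $v\geq 0$ with

$$k(\delta+v)+k((\delta-v)_+)<\min\{k(0),M+\zeta/100\}.$$

Then $v<\delta$ and $2k(2\delta)<k(0)$. It follows that $k(5\delta)\le1/4$, since otherwise (12) would give $2k(2\delta)\ge\sqrt2\ge k(0)$.

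Let $x$ be the smallest number of the form $4\delta2^{-l}$, $l=0,1,\dots$, with $k(\delta+x)\le1/4$. A smallest one exists because $k(\delta+2s)>1/2$. Then $k(\delta+x/2)>1/4$, so (12) gives $k((\delta-x)_+)\le16$. The classifier $h_u$ with $u=(x,v,\dots,v)$ now satisfies (14).

Subtracting (14) from (13) and using (10), we obtain

$$K(h)-K(h')\ge\Big(\frac{0.9}4-\frac{16}{500}-\frac3{100}\Big)\zeta>\frac\zeta{10}.\qquad\square$$

#### 4.2.3 Reduction to Log-Concave Profiles

Let $(\psi,f)$ be of the first kind in Theorem 4.2. By (1) and (2),

$$V_n(h)=\inf_{\lambda,\nu}\Big\{\lambda\big(r+\nu+f^*(-\nu)\big)+E_{P_n}[k^{\lambda,\nu}(R_h)]\Big\},$$

where

$$k^{\lambda,\nu}(R)=\lambda\Psi_\nu\big(1/\lambda-\psi((R-\delta')_+)\big),\qquad\Psi_\nu(u)=\int1_{0\le v\le u}\,(f^*)'(v-\nu)\,dv.$$

The integrand is jointly log-concave in $(u,v)$. Marginals of log-concave functions are log-concave [16], so $\Psi_\nu$ is log-concave. It is also nondecreasing, and its argument is concave in $R$. Hence $k^{\lambda,\nu}$ satisfies the hypotheses of Lemma 4.5. Interchanging the infima over $h$ and $(\lambda,\nu)$ proves (8), since $\eta/8\asymp n^{-\tau/(\kappa+2\tau)}(\log n)^{-\tau}$.

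For the hard cost and arbitrary $f$, formula (1) shows that $V_n(h)$ is a nondecreasing function of $P_n(R_h\le\delta')$. The latter takes finitely many values, so Lemma 4.5 with $k=1_{[0,\delta']}$ provides a bad minimizer. This completes the proof of Theorem 4.2. $\square$

## 5 Conclusions

Soft constraints and reweighting can reduce the sample complexity of robust classification from $\epsilon^{-\kappa/\tau-2}$ to the optimal $\epsilon^{-\kappa/\tau-1}$, up to logarithms. The gain comes from the polynomial tail of the margin profile induced by the cost and the divergence. Log-concave profiles cannot achieve it. This suggests pairing convex costs with Hellinger-type reweighting, or using costs that grow slowly or saturate.

Our results concern the 0–1 loss and global optimization of the training objective, and they do not address computation. The lower bounds are worst-case statements, proved with distributions that depend on $n$. They leave room for convex costs and KL reweighting to help on particular distributions, as reported in [2, 5].

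## Appendix A: Example Details

We use two properties of $\ell_p$ norms. First, if $\|v\|=1$ and $\varphi$ is a functional of norm one with $\varphi(v)=1$, then

$$\|v+b\|\le1+C\|b\|^{\bar p}\qquad\text{for }b\in\ker\varphi.\tag{15}$$

For $\bar p=1$ this is the triangle inequality. Otherwise it follows from $\|v-b\|\ge1$ and the uniform smoothness estimate $\|v+b\|+\|v-b\|\le2+C\|b\|^{\bar p}$; see [12].

Second, there are a unit vector $v$ and a linear hyperplane $U$ such that

$$\|v+b\|\ge1+c\|b\|^{\bar p}\qquad\text{for }b\in U,\ \|b\|\le1.\tag{16}$$

For $p\le2$, take the first coordinate vector and $U=\{b:b_1=0\}$. For $p>2$, take $v$ proportional to $(1,\dots,1)$ and $U=\{b:\sum_lb_l=0\}$. When $2<p<\infty$, use that $|t|^p$ is strictly convex with positive second derivative at $d^{-1/p}$. When $p=\infty$, use $\max_lb_l\ge\|b\|/d$.

### A.1 Proof of Proposition 3.6

*Setting (I).* Fix a label $y$. Let $F=\mathbb R^d\setminus O_y$ and $R=\delta+t/2$. Choose points $x_j$ in the unit ball, together with nearest points $e_j\in F$, for as long as it is possible to have

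$$\rho_j:=\|x_j-e_j\|\le R,\qquad\|x_j-e_i\|>R+t/4\quad\text{for all }i<j.$$

We claim that this stops after $O(t^{-\kappa})$ steps.

The points $e_j$ with $\rho_j\le R/2$ are $R/2$-separated and lie in a fixed bounded set, so there are $O(1)$ of them. For the other indices, consider the tubes

$$T_j=\{z:\|z-x_j\|+\|z-e_j\|\le\rho_j+t/8\}.$$

If $T_i$ met $T_j$ for some $i<j$, the triangle inequality would give

$$\|x_j-e_i\|+\|x_i-e_j\|\le\rho_i+\rho_j+t/4.$$

This is impossible, since the first term exceeds $\rho_j+t/4$ and the second is at least $\rho_i$. The tubes are therefore disjoint.

Let $\varphi_j$ be a norming functional of $e_j-x_j$. Since $\rho_j>\delta/2$, inequality (15) shows that $T_j$ contains the cylinder

$$\big\{x_j+\theta(e_j-x_j)+b:\ \theta\in[1/3,2/3],\ b\in\ker\varphi_j,\ \|b\|\le ct^{1/\bar p}\big\}.$$

Its volume is at least $c't^\kappa$. All the tubes lie in a fixed bounded set, which proves the claim.

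Move each $e_j$ to a fixed $t/8$-net of the ball of radius $2$. Let $G$ be the union of the closed balls of radius $\delta+7t/8$ about the resulting points. By the stopping rule, $G$ contains every $x$ in the unit ball with $m_h(x,y)\le t/2$. Every $x\in G$ has $m_h(x,y)\le t$.

There are at most $(C/t)^{Ct^{-\kappa}}$ such sets. We take one for each label and intersect with $S$. Since $t\ge n^{-1/\kappa}$, this gives the stated value of $A$.

*Setting (II).* Normalize so that $\|w\|_1=1$. Then $R_h(x,y)=(y(w\cdot x+b))_+$. Clipping $b$ to $[-4,4]$ does not change the sets $\mathcal Z_0\cap\{m_h\le t\}$ for $t\le1$, and $b=\pm4$ accounts for the constant classifiers.

We use Maurey's sampling argument, as in [17]. Let $\tilde w$ be the average of $\ell=\lceil128t^{-2}\log(8n)\rceil$ independent signed coordinate vectors with mean $w$. By Hoeffding's inequality and a union bound, some realization satisfies $|(\tilde w-w)\cdot x|\le t/8$ throughout $S$.

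Round $b$ to a grid point $\tilde b$ within $t/8$. The set

$$\{(x,y)\in S:y(\tilde w\cdot x+\tilde b)\le\delta+3t/4\}$$

satisfies both required inclusions. There are at most $C(2d)^\ell/t$ such sets. $\square$

### A.2 Proof of Lemma 4.4

*Setting (I).* Take $v$ and $U$ from (16). By a volume argument, the set $\{b\in U:\|b\|\le\delta/2\}$ contains at least $c_0g^{-\kappa}$ points $b_i$ that are $Cg^{1/\bar p}$-separated. Put

$$x_i^\pm=b_i\pm\delta v\quad(1\le i\le N),\qquad x_0^\pm=(12\delta\pm\delta_0)v.$$

All these points lie in the unit ball, and part 1 holds.

For $C$ large enough, (16) gives $\|x_i^+-x_j^-\|\ge2\delta+2g$ for distinct $i,j\ge1$. Pair $0$ is at distance more than $8\delta$ from the other points. The radii in part 2 are at most $6\delta$ for pair $0$ and at most $2\delta$ for the others. Hence open balls with these radii about oppositely labeled points are disjoint. Their unions define $h_u$.

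*Setting (II).* Take $c_0=1/4$. Let $W$ be an $N\times N$ Hadamard matrix whose first column consists of ones. Index $4N$ coordinates by $(l,a,b)\in\{1,\dots,N\}\times\{\pm1\}^2$, and set all other coordinates to zero. Define

$$x_i^\pm(l,a,b)=\pm\delta+\frac{aW_{il}}2\quad(i\ge1),\qquad x_0^\pm(l,a,b)=\pm\delta_0+\frac b2.$$

These points lie in the unit cube and satisfy part 1.

Write $u'=(u_1,\dots,u_N)$ and $\xi=2W^\top u'/N$, so that $W\xi/2=u'$. If $u'\in[-g,g]^N$, then $\|\xi\|_1\le2\|u'\|_2\le2g\sqrt N\le1$. If $u'$ is constant with value in $[0,\delta]$, then $\|\xi\|_1\le2\delta\le1$.

In either case, there is a probability vector $\pi(l,a)$ with $\pi(l,1)-\pi(l,-1)=\xi_l$. Set

$$w(l,a,b)=\pi(l,a)\big(\tfrac12+bu_0\big).$$

Since $|u_0|\le4\delta\le1/2$, this is a probability vector. It satisfies $w\cdot x_i^\pm=\pm\delta_i+u_i$ for all $0\le i\le N$. The classifier with score $w\cdot x$ is the required $h_u$. $\square$
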